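# A Cube-Root Law for the Worst-Case Error of Loewner Nuclear Norm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honarpisheh and Sznaier estimate a frequency response from $N$ noisy experiments at $M$ frequencies by penalizing the nuclear norm of a Loewner matrix. We determine how accurate this estimator can be made by choosing the frequency grid, the left/right partition and the regularization parameter. For SISO plants of order at most $\kappa$, with $2\le\kappa\le M$ and $M,N$ large enough, the best worst-case squared Euclidean error on the grid is of order $\kappa^{2/3}M^{1/3}/N$. The lower bound covers every grid, partition and data-dependent tuning. It is attained by alternating frequency bands separated by gaps. On equispaced nodes, no partition improves on the order $\sqrt{\kappa M}/N$. The original symmetric partition does not improve on $M/N$, the order achieved by averaging. The lower bounds use lightly damped plants and require a stability margin smaller than the node spacing by a logarithmic factor. The upper bound holds for every margin.

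## I. Introduction

A linear system of order $\kappa$ has $2\kappa+1$ real parameters, however many frequencies are measured. Averaging $N$ experiments at each of $M$ frequencies ignores this, and its total squared error is of order $M/N$. Low-order regularization aims to replace $M$ by something closer to $\kappa$.

The Loewner matrix of an order-$\kappa$ system has rank at most $\kappa$ [2], which suggests penalizing its nuclear norm [3]. Honarpisheh and Sznaier [1] analyze the resulting Loewner Nuclear Norm Minimization (LNNM) estimator. Their error bound, of order $\sqrt{M\ln M/N}$, is derived in the Euclidean norm and stated in the maximum norm. They leave open whether its dependence on $M$ is conservative. Finite-sample bounds for other frequency-domain estimators appear in [4], [5].

A Loewner matrix also depends on a partition of the nodes into a left and a right set. In [1], the two sets are the frequency points and their conjugates. Separated sets force singular value decay whatever the data are [6], and studies of Loewner interpolation tend to favor interlaced sets [7]–[9]. Kergus and Gosea [10] list the choice of partition as an open question. These works do not give error rates for a penalized estimator.

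The closest lower bound we know is due to Sun, Oymak and Fazel [11]. They show that Hankel nuclear norm recovery of a first-order system with white inputs needs at least order $n^{1/3}$ rollouts, where $n$ is the matrix size. That result concerns one fixed matrix structure, and no matching upper bound is given there. Here we optimize over all grids and partitions.

*Contributions:*

- We prove that for every grid and partition, LNNM has squared error at least of order $\kappa^{2/3}M^{1/3}/N$ on some plant of order at most $\kappa$, simultaneously for all regularization parameters. This assumes $2\le\kappa\le M$, large $M$ and $N$, and the small stability margin in (5).
- Under the same assumptions, we raise the bound to $\sqrt{\kappa M}/N$ for equispaced nodes, interlaced or not, and to $M/N$ for the partition of [1].
- We construct a design that attains $\kappa^{2/3}M^{1/3}/N$ for every stability margin, without logarithmic factors. Its semidefinite program has the same size as that of [1].
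- For the uniform grid and the tuning of [1], again under (5) and for large $M$ and $N$, we give a second-order plant whose maximum-norm error has order exactly $\sqrt{M\ln M/N}$.

Section II fixes notation, and Section III defines the estimator and the new design. Section IV states and proves the bounds. Section V concludes. Three auxiliary proofs are in Appendix B.

## II. Preliminaries

### A. Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. We regard $\mathbb C^M$ as a real inner product space with $\langle u,v\rangle=\Re(u^*v)$. The nuclear norm is $\|\cdot\|_*$.

As in [1], stable transfer functions are analytic in the unit disk. The set $\mathcal H_\infty(\rho,K)$ consists of the functions analytic and bounded by $K$ in $|z|<\rho$. We call $\rho-1>0$ the stability margin. We often use that two points of the unit circle at angular distance $\phi\le\pi$ are at Euclidean distance between $2\phi/\pi$ and $\phi$.

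### B. The Loewner Operator of a Design

A *grid* consists of points $z_r=e^{j\theta_r}$ with $0<\theta_1<\dots<\theta_M<\pi$. Its set of *nodes* is $Z=\{z_r,\bar z_r\}_{r\le M}$, and $\Delta$ is the least distance between two nodes. A *design* is a grid with a partition of $Z$ into nonempty sets $A$ and $B$. The *symmetric partition* of [1] is $A=\{\bar z_r\}$, $B=\{z_r\}$. The nodes are *equispaced* if $\theta_r=(r-\frac12)\pi/M$.

For $x\in\mathbb C^Z$, let
$$\mathcal L(x)=\Big[\frac{x_a-x_b}{a-b}\Big]_{a\in A,\,b\in B},\qquad R(x)=\|\mathcal L(x)\|_*.\tag{1}$$
For $w\in\mathbb C^M$, we apply $\mathcal L$ and $R$ to the conjugate-symmetric extension of $w$ to $Z$, which has norm $\sqrt2\|w\|_2$.

The *sparse gain* $S_k$ is the maximum of $R(x)$ over unit vectors $x\in\mathbb C^Z$ with at most $k$ nonzero entries. Thus $S_1^2=\max_\zeta\sum_{\zeta'}|\zeta-\zeta'|^{-2}$, where $\zeta'$ runs over the side opposite to $\zeta$. Splitting the support into $p$ pieces gives
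$$R(x)\le\sqrt p\,S_k\|x\|_2\quad\text{if $x$ has at most $pk$ nonzero entries.}\tag{2}$$

## III. Identification with a General Design

### A. Problem Statement

We observe $\tilde w_s=w^\circ+v_s\in\mathbb C^M$ for $s=1,\dots,N$, where $w^\circ_r=G^\circ(z_r)$. The first two assumptions below are those of [1]. The third makes the noise nondegenerate and is used only for lower bounds.

**Assumption 1.** The plant $G^\circ\in\mathcal H_\infty(\rho,K)$ is real rational of order at most $\kappa$.

**Assumption 2.** The $v_{rs}$ are independent, have zero mean, and satisfy $|v_{rs}|\le\bar\eta$.

**Assumption 3.** The real and imaginary parts of the $v_{rs}$ are all independent, with zero mean, variance $\sigma^2>0$ and fourth moment at most $3\sigma^4$.

Independent noise uniform on the four points $\bar\eta(\pm1\pm j)/\sqrt2$ satisfies Assumptions 2 and 3 with $\sigma=\bar\eta/\sqrt2$.

### B. Identification Algorithm

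Let $\mathcal W\subset\mathbb C^M$ be the compact convex set of grid samples of functions in $\mathcal H_\infty(\rho,K)$. In [1] it is represented by a Pick matrix inequality. For $\tau\ge0$, the LNNM estimate is
$$\hat w_\tau=\arg\min_{w\in\mathcal W}\ \frac\tau M R(w)+\frac12\sum_{s=1}^N\|w-\tilde w_s\|_2^2.\tag{4}$$
Throughout, we write
$$\lambda=\frac{\tau}{MN},\qquad \xi=\frac1N\sum_sv_s,\qquad u=\hat w_\tau-w^\circ .$$
Then $\hat w_\tau$ minimizes $\frac12\|w-w^\circ-\xi\|_2^2+\lambda R(w)$ over $\mathcal W$.

**Definition 1 ($q$-band design).** For $i=1,\dots,q$, place $\lfloor M/q\rfloor$ or $\lceil M/q\rceil$ of the $M$ grid points anywhere in the band
$$(i-\tfrac34)\pi/q\le\theta\le(i-\tfrac14)\pi/q.$$
Let $A$ consist of the points of the odd bands and the conjugates of the points of the even bands. Let $B$ consist of the conjugates of the nodes in $A$.

This design repeats the frequency margin of [1] between every two consecutive bands. The Loewner matrix remains $M\times M$.

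## IV. Sample Complexity Analysis

**Theorem 1 (Lower bound).** Let $2\le\kappa\le M$ and $K>0$. Take any design, and suppose that
$$0<\rho-1\le\frac{\Delta}{100\ln(eM)}.\tag{5}$$
Put $D=\kappa^{2/3}M^{1/3}$. There is a plant satisfying Assumption 1 such that, under Assumption 3 and for each $N$, with probability at least $1-C/D$,
$$\inf_{\tau\ge0}\|\hat w_\tau-w^\circ\|_2^2\ \ge\ c\min\Big\{\frac{\sigma^2D}{N},\ \frac{K^2\kappa}{M}\Big\}.\tag{6}$$
The same statement holds with $D=\sqrt{\kappa M}$ if the nodes are equispaced, and with $D=M$ if the partition is symmetric.

The first term in (6) is the smaller one once $N\ge\sigma^2DM/(K^2\kappa)$. Since the infimum is inside the event, $\tau$ may depend on both the data and the plant.

**Theorem 2 (Matching design).** Let $q\ge2$ be a power of two with $\sqrt M\le q\le M$. Use a $q$-band design and $\tau=400\bar\eta M\sqrt N/q$. Under Assumptions 1 and 2, for any $\rho>1$, $K>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
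$$\|\hat w_\tau-w^\circ\|_2^2\le\frac{C\bar\eta^2}{N}\Big(\frac{q^2}{M}+\frac{\kappa M}{q}+\ln\frac2\delta\Big).\tag{7}$$

For $M\ge64$ and $1\le\kappa\le M$, take $q$ to be the largest power of two not exceeding $\kappa^{1/3}M^{2/3}$. The first two terms in the bracket are then of order $\kappa^{2/3}M^{1/3}$. If the order is unknown, $q\asymp M^{2/3}$ gives $\kappa M^{1/3}$. Combining Theorem 2 with Theorem 1 for the four-point noise gives the following.

**Corollary 1.** Let $2\le\kappa\le M$, $M\ge C$ and $0<\epsilon\le cK\sqrt{\kappa/M}$. Let $N_{\rm sc}$ be the least $N$ for which some design and tuning rule give $\|\hat w_\tau-w^\circ\|_2\le\epsilon$ with probability at least $3/4$, for all $\rho>1$ and all plants and noises satisfying Assumptions 1 and 2. Then
$$N_{\rm sc}\asymp1+\bar\eta^2\kappa^{2/3}M^{1/3}/\epsilon^2 .$$

The last result concerns the configuration of [1]. It has the symmetric partition, the grid $\theta_r=\delta_m+(r-\frac12)h_0$ with $h_0=(\pi-2\delta_m)/M$, and the tuning
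$$\tau^*=16(1+\sqrt2)\,\bar\eta\sqrt{N\Lambda\ln(M/\delta)}\,/h_0,\qquad \Lambda=-\ln\sin\delta_m .$$

**Theorem 3 (Original tuning).** In this configuration, let $M\ge C$, $1/M\le\delta_m\le\pi/4$ and $\delta\in(0,1)$, and assume (5). Suppose $N$ is large enough that
$$\mathcal E:=\bar\eta\sqrt{\frac{\Lambda M\ln(M/\delta)}{\delta_mN}}\le\frac{cK}{\sqrt M}.$$
There is a plant satisfying Assumption 1 with $\kappa=2$ such that, under Assumption 2, with probability at least $1-\delta$,
$$c\,\mathcal E\le\|\hat w_{\tau^*}-w^\circ\|_\infty\le\|\hat w_{\tau^*}-w^\circ\|_2\le C\mathcal E.$$

**Remark 1.** On this grid, the bound in [1, Theorem 1] has order
$$\bar\eta\Lambda\sqrt{\kappa\,\big(1+4K/(\rho-1)\big)\,M\ln(M/\delta)/N}.$$
Take $K=\rho-1$ in Theorem 3. For fixed $\delta_m$, the error then has exactly this order. So no guarantee for $\tau^*$ that depends on the plant only through $\kappa$ and $K/(\rho-1)$ can have a better dependence on $M$. As $\delta_m\to0$, the error exceeds the displayed expression by a factor of order $(\delta_m\Lambda)^{-1/2}$. The theorem in [1] has smallness conditions on $h_0$ and $\delta_m$, which we do not claim for our example. The example shows that these conditions cannot be made uniform over such plants.

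We prove the theorems in four steps.

- Section IV-A constructs a plant on which the penalty causes a bias of order $\lambda S_k$.
- Section IV-B finds a large subspace on which the gain of $R$ is at most $CS_k$. This is the main step.
- Section IV-C shows that suppressing the noise in this subspace costs as much as keeping it.
- Section IV-D proves Theorems 2 and 3.

The first and third steps adapt Bellec's large signal bias and noise barrier [12] to the constrained problem (4).

### A. A Plant with Large Bias

Fix $1\le k\le M$. The first lemma relates the sparse gain to the geometry of the design.

**Lemma 1.** If $F\subset A$ and $1\le|F|\le k$, then $\sum_{b\in B}\operatorname{dist}(b,F)^{-2}\le S_k^2$. The same holds with $A$ and $B$ exchanged.

*Proof.* Assign each $b$ to a nearest point of $F$, and let $B_a$ be the set assigned to $a$. Put $x_a=(\sum_{b\in B_a}|a-b|^{-2})^{1/2}$ on $F$ and $x=0$ elsewhere. The submatrices $\{a\}\times B_a$ of $\mathcal L(x)$ share no rows or columns, and they have nuclear norms $x_a^2$. The pinching inequality (Appendix A) gives $\|x\|_2^2\le R(x)\le S_k\|x\|_2$. ∎

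Under (5), a sparse vector can be approximated by a sum of narrow resonances.

**Lemma 2** (proof in Appendix B)**.** Assume (5). Then $\mathcal W$ contains $\{w:\|w\|_\infty\le K/4\}$. Moreover, there is a real rational $G^\circ\in\mathcal H_\infty(\rho,K)$ of order at most $2k$ with samples $w^\circ=Ky/8$, where
$$\|y\|_2\le1,\qquad\|y\|_1\le\sqrt k,\qquad R(y)\ge\tfrac25S_k .$$

**Lemma 3.** For this plant and any $\tau\ge0$, if $\|u\|_2\le K\sqrt{k/M}/200$, then
$$\langle\xi-u,v\rangle\le\lambda R(v)\ \ \text{for all }v\in\mathbb C^M,\qquad\lambda S_k\le5\langle\xi-u,y\rangle.\tag{8}$$

*Proof.* Since $\|\hat w_\tau\|_\infty<K/4$, the estimate is interior to $\mathcal W$. Hence $g=\xi-u$ belongs to $\lambda\,\partial R(\hat w_\tau)$. As $R$ is a seminorm, this gives the first inequality and $\langle g,\hat w_\tau\rangle=\lambda R(\hat w_\tau)$. By (2),
$$R(u)\le\sqrt{6M/k}\,S_k\|u\|_2\le KS_k/80\le R(w^\circ)/4.$$
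Therefore
$$\langle g,w^\circ\rangle=\lambda R(\hat w_\tau)-\langle g,u\rangle\ge\lambda\big(R(w^\circ)-2R(u)\big)\ge\lambda R(w^\circ)/2.$$
Divide by $K/8$ and use $R(y)\ge\frac25S_k$. ∎

### B. A Large Subspace with Small Gain

Divide the upper semicircle into $n$ half-open arcs of length $\ell=\pi/n$. Call an arc $I$ *mixed* if, for $J=I$ or $J=\bar I$, the nodes at angular distance less than $4\ell$ from $J$ include members of both $A$ and $B$. Otherwise call it *pure*.

Two kinds of vectors are weakly penalized: those supported on a few pure arcs, and those that vary slowly.

**Lemma 4** (proof in Appendix B)**.** If $v\in\mathbb C^M$ is supported on at most $k$ pure arcs, then $R(v)\le CS_k\|v\|_2$.

**Lemma 5** (proof in Appendix B)**.** Let $n$ and $\beta\ge16$ be powers of two, with $k\beta^3\le M$, and put $m=k\beta$. Suppose every collection of at most $k$ arcs contains fewer than $2m$ grid points. Then $R(v)\le C\sqrt m\,\|v\|_2/\ell$ on a real subspace of dimension at least $m/72$.

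Every design leaves many vectors of one of these two kinds.

**Lemma 6.** For every design, there is a real subspace $V\subset\mathbb C^M$ with $\dim V\ge ck^{2/3}M^{1/3}$ on which
$$R(v)\le C_1S_k\|v\|_2,\tag{9}$$
where $C_1$ is absolute. One can take $\dim V\ge c\sqrt{kM}$ for equispaced nodes, and $\dim V\ge M$ for the symmetric partition.

*Proof. General design.* Let $\beta$ be the largest power of two with $k\beta^3\le M$, and put $m=k\beta\ge\frac12k^{2/3}M^{1/3}$. If $\beta<16$, take the vectors supported on $k$ fixed grid points and use (2).

Otherwise, let $n$ be the largest power of two for which some collection of at most $k$ arcs contains at least $m$ grid points. It exists because $k<m\le M$. Fix such a collection. By maximality and bisection, any collection of at most $k$ arcs contains fewer than $2m$ grid points.

If the pure arcs of the fixed collection contain at least $m/2$ points, let $V$ consist of the vectors supported there, and apply Lemma 4.

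If not, its mixed arcs contain at least $m/2$ points. For each of them, choose $J\in\{I,\bar I\}$ and nodes $a_J\in A$, $b_J\in B$ as in the definition. Every node of $J$ is within $5\ell$ of both $a_J$ and $b_J$. Apply Lemma 1 to $\{a_J\}$ and to $\{b_J\}$, and add the results:
$$2S_k^2\ge\frac{m/2}{25\ell^2}.$$
Thus $\sqrt m/\ell\le10S_k$, and Lemma 5 supplies $V$.

*Equispaced nodes.* A *switch* is a pair of neighboring nodes on opposite sides. Take $n=k$. Every mixed arc has a switch within angular distance less than $4\ell$ of itself or its conjugate, and each switch accounts for at most nine arcs. If there are at most $k/18$ switches, at least $k/2$ arcs are pure. Each contains at least $\lfloor M/k\rfloor$ points, for a total of at least $M/4$, so Lemma 4 suffices.

Otherwise there are more than $k/36$ disjoint switches, namely those going counterclockwise from $A$ to $B$. Lemma 1 gives $S_k\ge c\sqrt k\,M$. Let $V$ consist of the samples $v$ of real polynomials of degree less than $m=\lceil\sqrt{kM}\rceil\le M$. For the coefficient vector $g$, discrete orthogonality gives $\|v\|_2^2=M\|g\|_2^2$. Also
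$$\mathcal L(v)=X_AHX_B^\top,\qquad H=[g_{p+p'+1}]_{0\le p,p'<m},$$
where the Vandermonde matrices $X_A,X_B$ have norm at most $\sqrt{2M}$. Summing the norms of the rows gives $\|H\|_*\le m\|g\|_2$. Hence $R(v)\le2m\sqrt M\|v\|_2\le4\sqrt k\,M\|v\|_2$.

*Symmetric partition.* Up to unitary diagonal factors, $\mathcal L(v)$ equals $\operatorname{diag}(\bar v)H-H\operatorname{diag}(v)$, where now
$$H_{rr'}=\frac1{2\sin\frac{\theta_r+\theta_{r'}}2}=\frac{1}{2\cos\frac{\theta_r}2\cos\frac{\theta_{r'}}2}\int_0^\infty e^{-t(\tan\frac{\theta_r}2+\tan\frac{\theta_{r'}}2)}\,dt .$$
So $H\succeq0$, with diagonal entries $\omega_r=1/(2\sin\theta_r)$. Write $H=H^{1/2}H^{1/2}$ and use $\|XY\|_*\le\|X\|_F\|Y\|_F$ to get
$$R(v)\le2\Big(\sum_r\omega_r\Big)^{1/2}\Big(\sum_r\omega_r|v_r|^2\Big)^{1/2}.\tag{10}$$

Let $\omega_{(i)}$ be the $i$th largest weight. Of the $i$ points with the largest weights, at least half lie within $1/(\sqrt2\,\omega_{(i)})$ of the same endpoint $\pm1$. So do their conjugates. Hence $S_1^2\ge i\,\omega_{(i)}^2/4$, that is, $\omega_{(i)}\le2S_1/\sqrt i$. It follows that $\sum_r\omega_r\le4S_1\sqrt M$, and that the $\lceil M/2\rceil$ smallest weights are at most $2\sqrt2S_1/\sqrt M$. For vectors supported on those points, (10) gives $R(v)\le7S_1\|v\|_2\le7S_k\|v\|_2$. ∎

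### C. The Lower Bound

*Proof of Theorem 1.* Take $k=\lfloor\kappa/2\rfloor$, the plant of Lemma 2 and the subspace of Lemma 6. Let $P$ be the orthogonal projection onto $V$, let $d=\dim V\ge cD$, and put $\nu=\sigma/\sqrt N$.

The real coordinates of $\xi$ are independent, with variance $\nu^2$ and fourth moment at most $3\nu^4$. Thus $\|P\xi\|_2^2$ has mean $d\nu^2$ and variance at most $2d\nu^4$, while $\mathbb E\langle\xi,y\rangle^2\le\nu^2$. By Chebyshev's inequality, with probability at least $1-C/d$,
$$\|P\xi\|_2\ge\nu\sqrt{d/2},\qquad|\langle\xi,y\rangle|\le\frac{\nu\sqrt d}{10C_1}.$$
This event does not involve $\tau$. Suppose it holds, and take any $\tau\ge0$.

If $\|u\|_2>K\sqrt{k/M}/200$, the bound in (6) holds for this $\tau$. Otherwise, apply (8) and (9) with $v=P\xi/\|P\xi\|_2$:
$$\|P\xi\|_2\le\|u\|_2+C_1\lambda S_k\le(1+5C_1)\|u\|_2+5C_1|\langle\xi,y\rangle|.$$
This gives $\|u\|_2\ge\nu\sqrt d/(5+25C_1)$. ∎

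**Remark 2.** For the symmetric partition with all $\theta_r\in[\delta_m,\pi-\delta_m]$, even a unit delay is difficult, for any $\rho>1$. The samples of $G^\circ(z)=Kz/(2\rho)$ are interior to $\mathcal W$, by polynomial interpolation, and $R(w^\circ)=\sqrt M\|w^\circ\|_2$. By (10), $R(v)\le\sqrt M\|v\|_2/\sin\delta_m$ for all $v$. Put $y=w^\circ/\|w^\circ\|_2$. The argument of Lemma 3 gives
$$3\|u\|_2\ge\sin\delta_m\,\|\xi\|_2-2|\langle\xi,y\rangle|$$
whenever $\|u\|_2$ is below a threshold independent of $N$ and $\tau$. Under Assumption 3 and for all sufficiently large $N$, it follows that $\inf_\tau\|u\|_2^2\ge c\,\sigma^2M\sin^2\delta_m/N$ with probability at least $1-C/(M\sin^2\delta_m)$.

### D. Error of the Band Design and of the Original Design

We start with a standard estimate for nuclear norm denoising; compare [13], [14].

**Lemma 7.** Let Assumption 1 hold. If $x\in\mathbb C^M$ satisfies $\langle x,v\rangle\le\lambda R(v)$ for all $v$, then
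$$\|u\|_2\le\|\xi-x\|_2+6\sqrt\kappa\,\lambda S_1 .$$

*Proof.* Since $w^\circ\in\mathcal W$, first-order optimality gives
$$\|u\|_2^2\le\langle\xi,u\rangle+\lambda\big(R(w^\circ)-R(\hat w_\tau)\big)\le\|\xi-x\|_2\|u\|_2+\lambda\big(\|X\|_*+\|Y\|_*-\|X+Y\|_*\big),$$
where $X=\mathcal L(w^\circ)$ and $Y=\mathcal L(u)$.

Let $Y_2$ be the compression of $Y$ to the orthogonal complements of the row and column spaces of $X$, and put $Y_1=Y-Y_2$. Then $\|X+Y_2\|_*=\|X\|_*+\|Y_2\|_*$ and $\operatorname{rank}Y_1\le2\kappa$. So the last bracket is at most $2\|Y_1\|_*\le2\sqrt{2\kappa}\|Y\|_F$. Finally, $|u_a-u_b|^2\le2|u_a|^2+2|u_b|^2$ gives $\|Y\|_F\le2S_1\|u\|_2$. ∎

*Proof of Theorem 2.* Put $n=M/q$ and $\nu=\bar\eta/\sqrt N$, so that $\lambda=400\nu/q$. Band $i$ contains $n_i\in[n/2,2n]$ points. Among the $2q$ bands and conjugate bands, two that are $p\le q$ steps apart are at distance at least $(2p-1)/q$. Each lies on one side of the partition, so
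$$S_1^2\le4nq^2\sum_{p\ge1}(2p-1)^{-2}\le5Mq.\tag{11}$$

*Step 1: The penalty controls oscillation and total variation.* For $v\in\mathbb C^M$, let $\mu_i$ be its mean on band $i$, and let $o_i$ be the Euclidean norm of $v-\mu_i$ on that band. For $i<q$, define
$$Q_i^2=\sum_{r\in\text{band }i}\ \sum_{r'\in\text{band }i+1}|v_r-v_{r'}|^2=n_{i+1}o_i^2+n_io_{i+1}^2+n_in_{i+1}|\mu_i-\mu_{i+1}|^2 .$$
Consecutive bands lie on opposite sides, and their points are within $5/q$ of each other. The corresponding submatrix of $\mathcal L(v)$ therefore has nuclear norm at least $qQ_i/5$. Pinching separately over odd and even $i$ gives $\sum_iQ_i\le10R(v)/q$. Hence
$$\sum_io_i\le\frac{30R(v)}{q\sqrt n},\qquad\sum_{i<q}|\mu_i-\mu_{i+1}|\le\frac{20R(v)}M.\tag{12}$$

*Step 2: A set of noise vectors that the penalty absorbs.* We use a Haar decomposition, as in wavelet treatments of total variation [15]. Write $q=2^L$. At level $l\le L$, divide the bands into $2^l$ groups, each with the same number of consecutive bands. Let $l_0\in[0,L]$ be the least integer with $2^{l_0}\ge q^2/M$. Define the following orthogonal projections.

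- $\Pi_0$ projects onto the vectors constant on each group of level $l_0$.
- For a group $\Sigma$ of level $l_0\le l<L$, $\Pi_\Sigma$ projects onto the vectors supported on $\Sigma$ that have zero sum and are constant on its two subgroups.
- For a single band $\Sigma$, at level $L$, $\Pi_\Sigma$ projects onto the vectors supported on $\Sigma$ that have zero sum.

These projections are mutually orthogonal and sum to the identity.

A group of level $l<L$ has at most $2M2^{-l}$ points. Each entry of $\Pi_\Sigma v$ is bounded by the total variation of the $\mu_i$ within $\Sigma$. By (12),
$$\sum_{\Sigma\text{ of level }l}\|\Pi_\Sigma v\|_2\le\frac{30R(v)}{\sqrt{M2^l}}\le\frac{30R(v)}{q}\,2^{-(l-l_0)/2}.$$
Set $t_\Sigma=\nu2^{(l-l_0)/3}$ at levels $l<L$, and $t_\Sigma=2\nu\sqrt n$ at level $L$. Consider the convex set
$$\mathcal C=\{x:\ \Pi_0x=0,\ \|\Pi_\Sigma x\|_2\le t_\Sigma\text{ for all }\Sigma\}.$$
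Every $x\in\mathcal C$ satisfies
$$\langle x,v\rangle\le\Big(60+\frac{30}{1-2^{-1/6}}\Big)\frac\nu qR(v)\le\lambda R(v).$$
Lemma 7 and (11) now give
$$\|u\|_2\le\operatorname{dist}(\xi,\mathcal C)+C\nu\sqrt{\kappa M/q}.\tag{13}$$

*Step 3: The remaining noise.* By orthogonality,
$$\operatorname{dist}(\xi,\mathcal C)^2=\|\Pi_0\xi\|_2^2+\sum_\Sigma(\|\Pi_\Sigma\xi\|_2-t_\Sigma)_+^2.$$
The first term has mean at most $2^{l_0}\nu^2\le2\nu^2q^2/M$.

At a level $l<L$, each $\Pi_\Sigma$ has complex rank one. By the moment bound in Appendix A, its term has mean at most $\mathbb E\|\Pi_\Sigma\xi\|_2^6/t_\Sigma^4\le C\nu^22^{-4(l-l_0)/3}$. Summing over the $2^l$ groups and over $l$ gives at most $C2^{l_0}\nu^2$.

For a single band, put $Y=\sum_{r\in\Sigma}(|\xi_r|^2-\mathbb E|\xi_r|^2)$. Independence and the moment bound give $\mathbb EY^4\le Cn^2\nu^8$. Since $\|\Pi_\Sigma\xi\|_2^2\le Y+2n\nu^2$, the term of this band vanishes unless $Y>2n\nu^2$, and it is then at most $Y$. Its mean is at most $\mathbb EY^4/(2n\nu^2)^3\le C\nu^2/n$. The $q$ bands contribute at most $C\nu^2q^2/M$.

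Thus $\mathbb E\operatorname{dist}(\xi,\mathcal C)\le C\nu q/\sqrt M$. This distance is a convex, $N^{-1/2}$-Lipschitz function of the $v_{rs}$. By Talagrand's inequality, it exceeds its mean by at most $C\nu\sqrt{\ln(2/\delta)}$ with probability at least $1-\delta$. Substitution in (13) proves (7). ∎

*Proof of Theorem 3.* The angular distance between $\bar z_r$ and $z_p$ is at least $2\delta_m+\min\{p,M+1-p\}h_0$. For $r=1$, it is at most $2\delta_m+ph_0$. Since $h_0\asymp1/M$ and $\delta_m\ge1/M$,
$$S_1^2\asymp\sum_{p=1}^M(2\delta_m+ph_0)^{-2}\asymp M/\delta_m .$$
Hence $\lambda S_1\asymp\mathcal E$ at $\tau=\tau^*$. By Hoeffding's inequality, with probability at least $1-\delta$,
$$\|\xi\|_\infty\le2\bar\eta\sqrt{\ln(4M/\delta)/N}\le C\mathcal E/\sqrt M .$$

Take the plant of Lemma 2 with $k=1$. Lemma 7 with $x=0$ gives $\|u\|_2\le C\mathcal E$. The assumption on $\mathcal E$ then makes Lemma 3 applicable. Since $\|y\|_1\le1$, (8) gives
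$$\|u\|_\infty\ge\lambda S_1/5-\|\xi\|_\infty\ge c\,\mathcal E$$
once $M$ exceeds an absolute constant. ∎

## V. Conclusions

In the worst case over stability margins, and for large $M$ and $N$, the design of [1] leaves LNNM with a squared error of order at least $M/N$. A better design reduces it to order $\kappa^{2/3}M^{1/3}/N$, and for $2\le\kappa\le M$ no grid, partition or tuning reduces it further. The exponent balances two effects: wide bands penalize the noise inside them too weakly, and narrow bands penalize slowly varying noise too weakly.

The lower bounds concern the estimator (4) and its error on the grid. They do not cover weighted Loewner matrices, refitting after order selection, or nonconvex estimators. We have not determined the best rate when the stability margin is fixed and $M$ grows, where the constraint $w\in\mathcal W$ itself removes noise. The constants are not optimized, and the band design has not been tested numerically.

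## Appendix A. Technical Background

*Pinching.* If submatrices $X_i$ of $X$ share no rows or columns, then $\sum_i\|X_i\|_*\le\|X\|_*$. To see this, pair $X$ with the contraction formed by the polar factors of the $X_i$.

*Moments.* Under Assumption 2, let $g\in\mathbb R^M$ be a unit vector. By Hoeffding's inequality, the real and imaginary parts of $g^\top\xi$ each exceed $t$ in modulus with probability at most $2e^{-Nt^2/(2\bar\eta^2)}$. Hence $\mathbb E|g^\top\xi|^p\le C(\bar\eta/\sqrt N)^p$ for $1\le p\le8$.

*Talagrand's inequality* [16, Theorem 2.1.13]. Let $X$ have independent complex entries of modulus at most $\bar\eta$, and let $f$ be convex and 1-Lipschitz. Then $\mathbb P(|f(X)-\mathbb Ef(X)|\ge t\bar\eta)\le Ce^{-ct^2}$ for all $t>0$.

## Appendix B. Supporting Results

For $|\zeta|=1$ and $h>0$, define the resonance $f_{\zeta,h}(z)=h/(1+h-\bar\zeta z)$. For $|z|=t>0$,
$$|f_{\zeta,h}(z)|^2=\frac{h^2}{(1+h-t)^2+(1+h)\,t\,|z/t-\zeta|^2}.\tag{14}$$

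*Proof of Lemma 2.* Take $h=2(\rho-1)$. For $x\in\mathbb C^Z$, let $G_x=\sum_\zeta x_\zeta f_{\zeta,h}$, and let $Tx$ be its restriction to $Z$.

Order the nodes cyclically. Nodes $|p|\le M$ steps apart are at distance at least $2|p|\Delta/\pi$. By (14), $T=I+\sum_pT_p$, where $-M<p\le M$, $p\ne0$, and $T_p$ is a weighted cyclic shift with weights of modulus at most $\gamma_p=\pi h/(2|p|\Delta)$. Condition (5) gives
$$\sum_p\gamma_p\le\pi h\ln(eM)/\Delta<1/15.$$
Thus $\|T-I\|\le1/15$ in the $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms.

For $|z|=\rho$, let $\zeta_0$ be a node nearest to $z/\rho$. By (14), $|f_{\zeta_0,h}(z)|\le2$, and $|f_{\zeta,h}(z)|\le2h/|\zeta-\zeta_0|$ for the other nodes. So $G_x\in\mathcal H_\infty(\rho,3\|x\|_\infty)$. Since $\|T^{-1}\|_\infty\le15/14$, the first claim follows.

Now let $x$ attain $S_k$. Write $x=x'+jx''$ with $x'_\zeta=(x_\zeta+\overline{x_{\bar\zeta}})/2$. Both $x'$ and $x''$ are conjugate-symmetric, have norm at most one, and have at most $2k$ nonzero entries. One of them, say $x'$, has $R(x')\ge S_k/2$.

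Put $G^\circ=KG_{x'}/8$. It is real rational, has order at most $2k$, and lies in $\mathcal H_\infty(\rho,K)$. Let $y$ be the grid samples of $G_{x'}$. Applying (2) to each $T_px'$ gives
$$R(y)\ge S_k/2-\sqrt2\,S_k/15\ge\tfrac25S_k.$$
Finally, $\|y\|_2=\|Tx'\|_2/\sqrt2\le1$ and $\|y\|_1=\|Tx'\|_1/2\le\sqrt k$. ∎

*Proof of Lemma 4.* Split the extension of $v$ into four pieces, according to semicircle and side. It suffices to bound one piece $x$, and by symmetry we may assume it is supported in $A$.

This piece is supported on at most $k$ arcs $J_i$ of one semicircle. Choose $a_i\in J_i\cap A$, let $F=\{a_i\}$, and let $t_i$ be the norm of $x$ on $J_i$. Purity gives $|a_i-b|\ge8\ell/\pi>2\ell$ for all $b\in B$. For $a\in J_i$, we can therefore use the multipole expansion [17]
$$\frac{x_a}{a-b}=\sum_{p\ge0}\frac{x_a(a_i-a)^p}{(a_i-b)^{p+1}} .$$

The matrix of the terms with $p=0$ has the same nonzero singular values as $[t_i/(a_i-b)]_{i,b}$. These are the singular values of the Loewner matrix of a vector supported on $F$. Its nuclear norm is therefore at most $S_k\|x\|_2$.

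For $p\ge1$, each arc contributes a matrix of rank at most one. By Cauchy–Schwarz, the nuclear norm of the $p$th term is at most
$$\sum_it_i\ell^p\Big(\sum_b|a_i-b|^{-2p-2}\Big)^{1/2}\le2^{1-p}\|x\|_2\Big(\sum_b\sum_i\frac{\ell^2}{|a_i-b|^4}\Big)^{1/2}.$$
The $a_i$ lie in distinct arcs of length $\ell$, each at angular distance at least $4\ell$ from $b$. Hence $\sum_i\ell^2|a_i-b|^{-2}\le C$. The double sum is thus at most $C\sum_b\operatorname{dist}(b,F)^{-2}$, which is at most $CS_k^2$ by Lemma 1. Summing over $p$ completes the proof. ∎

*Proof of Lemma 5. Selection of cells.* The hypothesis gives $M<2m\lceil n/k\rceil$, so $n/k>\beta^2/2-1\ge7\beta$. Merge consecutive arcs into $n/\beta\ge7k$ *cells* of length $h=\beta\ell<1$. Let cell $J$ have midpoint $\zeta_J$ and contain $n_J$ grid points.

Discard the $\lceil k/\beta\rceil$ most populated cells. They consist of fewer than $k+\beta$ arcs, so they contain at most
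$$2m(2+\beta/k)=4k\beta+2\beta^2\le M/4$$
points. Each remaining cell has $n_J\le(4k\beta+2\beta^2)/\lceil k/\beta\rceil\le6\beta^2$.

Put $f_J=f_{\zeta_J,h}$ and $p_J=\sum_{\zeta\in Z}|f_J(\zeta)|^2$. The midpoints are spaced by the angle $h$, so (14) gives $\sum_Jp_J\le C_2M$ for an absolute constant $C_2$. Discard also the cells with $p_J>4C_2n_J$. They contain at most $M/4$ points and include all empty cells.

At least $M/2$ points remain, and hence at least $M/(12\beta^2)\ge m/12$ cells. Select $\lceil m/72\rceil$ of them whose indices are congruent modulo 6.

*Bump functions.* Fix a smooth $\psi\ge0$, supported in $[1/4,2]$ and equal to one on $[1/2,1]$. Define
$$\phi_J(z)=\psi(|f_J(z)|^2)+\psi(|f_J(\bar z)|^2).$$
This function is real and conjugate-symmetric. By (14), it is at least one on $J$. On the upper semicircle $|\bar z-\zeta_J|\ge|z-\zeta_J|$, so it vanishes there at angular distance $3h$ or more from $\zeta_J$. The selected $\phi_J$, as vectors in $\mathbb C^M$, thus have disjoint supports and satisfy $\|\phi_J\|_2^2\ge n_J$.

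*Gain of the bumps.* The matrix $\mathcal L(f_J)$ has entries $\bar\zeta_Jf_J(a)f_J(b)/h$, so $R(f_J)\le p_J/(2h)$. The identity $(\bar a-\bar b)/(a-b)=-\bar a\bar b$ gives $R(\bar f_J)=R(f_J)$. The product rule for divided differences and $|f_J|\le1$ then give $R(|f_J|^2)\le p_J/h$.

We next use a standard commutator argument (see [18]). For real $g\in\mathbb R^Z$ and real $t$,
$$\frac{e^{jtg_a}-e^{jtg_b}}{a-b}=jt\int_0^1e^{jt\alpha g_a}\,\frac{g_a-g_b}{a-b}\,e^{jt(1-\alpha)g_b}\,d\alpha ,$$
so $R(e^{jtg})\le|t|R(g)$. Fourier inversion of $\psi$ gives $R(\psi(g))\le CR(g)$.

Since $Z$ is closed under conjugation, the same bounds apply to the second summand of $\phi_J$. Consequently,
$$R(\phi_J)\le\frac{Cp_J}h\le\frac{Cn_J}h\le\frac{C\beta\sqrt{n_J}}h\le\frac{C\|\phi_J\|_2}{\ell}.$$
There are at most $m$ selected vectors, and they are orthogonal. The triangle inequality and Cauchy–Schwarz give the claim on their real span. ∎
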